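# Transport Costs Controlled by the $L^1$-Distance between Multivariate Distribution Functions under Ordinary Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract -** On the real line, the $L^1$-distance between distribution functions is an optimal transport cost. We ask which transport costs between two signal laws on $\mathbb R^d$ are bounded by a multiple of the $L^1$-distance between the distribution functions of their noisy versions. For even costs with convex sublevel sets, we find a criterion involving only the values of the cost on the coordinate axes. It is necessary and sufficient without noise and for Laplace or integer-shape gamma errors. For general ordinary smooth errors of orders $\beta_1,\dots,\beta_d$, it characterizes a weak-type form of the inequality. On a cube, the critical Wasserstein order is $d+\sum_j\beta_j$, and for gamma errors the inequality holds at this order if and only if every $\beta_j$ is an integer. Without noise, we determine the best constant up to an absolute factor for every unconditional norm.

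**Keywords:** deconvolution, distribution functions, inversion inequalities, $L^1$-metric, optimal transport.

## 1. Introduction

Consider two versions of the convolution model in $\mathbb R^d$, $d\ge1$,

$$\boldsymbol Y=\boldsymbol X+\boldsymbol\varepsilon,\qquad \boldsymbol Y'=\boldsymbol X'+\boldsymbol\varepsilon,$$

in which

- the signals $\boldsymbol X$ and $\boldsymbol X'$ have arbitrary laws $\mu$ and $\nu$;
- the error $\boldsymbol\varepsilon$ is independent of the signals and has a fixed law $\mu_\varepsilon$, possibly $\delta_0$.

Writing $F_\rho$ for the distribution function of a measure $\rho$, set

$$H:=F_{\mu*\mu_\varepsilon}-F_{\nu*\mu_\varepsilon},\qquad D(\mu,\nu):=\int_{\mathbb R^d}|H(\mathbf x)|\,\mathrm d\mathbf x\in[0,\infty].$$

Scricciolo [13] adopts the $L^1$-distance between distribution functions as a multivariate counterpart of the Wasserstein distance $W_1$. She notes that the two agree for $d=1$ but not in general, and that the former is homogeneous of order $d$. This leads to the question of what the distance says about transport when $d\ge2$, and how much of that survives the noise.

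For a cost $c$, let $\mathcal T_c(\mu,\nu):=\inf \mathrm E\,c(\boldsymbol X-\boldsymbol X')$, the infimum being over all couplings. *For which $c$ is there a constant $C$ such that*

$$\mathcal T_c(\mu,\nu)\le C\,D(\mu,\nu)\qquad\text{for all }\mu,\nu\ ?\tag{1}$$

We also consider the weaker property that every pair $\mu,\nu$ admits a coupling with

$$\sup_{t>0}\ t\,\mathrm P\big(c(\boldsymbol X-\boldsymbol X')>t\big)\le C\,D(\mu,\nu).\tag{2}$$

The answer is condition (5) below. For instance, without noise, the cost $\sum_j|z_j|^{q_j}$, $q_j\geq1$, satisfies (1) exactly when $\sum_j1/q_j=1$. The Wasserstein distance attached to $\|F_\mu-F_\nu\|_1$ is thus $W_d$, and it is one member of a large anisotropic family.

### 1.1. Assumptions on the Noise

Throughout, we suppose that

- the coordinates of $\boldsymbol\varepsilon$ are independent, with nowhere vanishing characteristic functions $\varphi_1,\dots,\varphi_d$;
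- each $r_j:=1/\varphi_j$ is continuously differentiable and, for some $\beta_j\ge0$ and $R\geq1$,

$$R^{-1}(1+|s|)^{\beta_j}\le|r_j(s)|\le R(1+|s|)^{\beta_j},\qquad |r_j'(s)|\le R(1+|s|)^{\beta_j-1},\qquad s\in\mathbb R.\tag{3}$$

These requirements follow from those of [13]. We say that the noise is of *polynomial type* if every $r_j$ is a polynomial, necessarily of degree $\beta_j$. This covers error-free coordinates ($r_j=1$), Laplace errors ($r_j(s)=1+s^2$) and gamma errors ($r_j(s)=(1-\mathrm is)^{\beta_j}$) with integer shape.

Univariate Wasserstein deconvolution is treated through distribution functions in [2]. The inversion inequalities of [5], [9] and [12] bound Wasserstein distances between signal laws using distances between the densities of the observations. In [14], the $L^1$-distance is compared with $W_1$ on classes of product measures, and the general relation between the two is left open. Without noise, [10] bounds Wasserstein distances on a cube by powers of the uniform discrepancy.

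The closest results are Rio's comparison of Wasserstein and Zolotarev distances on the line [11] and its second-order extension to $\mathbb R^d$ in [1]. The latter implies $W_2^2\le4\|F_\mu-F_\nu\|_1$ for compactly supported laws in the plane, which is one case of (1). Zolotarev distances are isotropic, however, and do not control a cost such as $|z_1|^{3/2}+|z_2|^3$. The usual multiscale bounds, as in [4] and [17], do not give (1) either: for a critical cost, they charge a multiple of $D$ to each of infinitely many scales. We know of no earlier characterization of the costs satisfying (1) or (2).

### 1.2. Notations

The inequality $|\mathbf x|\le\mathbf h$ is understood coordinatewise, $\mathbf e_j$ is the $j$th basis vector, and $\partial_S:=\prod_{i\in S}\partial_i$. Unless another norm is specified, $W_q^q:=\mathcal T_c$ with $c=\|\cdot\|_\infty^q$. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $d$ and the noise. We fix a smooth probability density $K$ supported in $[-1,1]$ and put $K_h:=K(\cdot/h)/h$.

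The Fourier transform is $\hat u(s):=\int e^{\mathrm isx}u(x)\,\mathrm dx$. The norm $\|\hat u\|_{\mathcal A}:=\|u\|_1$ is invariant under dilations of $\hat u$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|m\|_{\mathcal A}\lesssim\|m\|_2+\|m'\|_2.\tag{4}$$

### 1.3. Organization of the Paper

Section **2** introduces the criterion and proves its sufficiency. Section **3** proves its necessity, treats gamma errors of non-integer shape and finds the dependence of the constant on the dimension. Section **4** lists some remaining questions.

## 2. Upper Bound

We prove (1) by inserting, between two Kantorovich potentials, a test function with bounded mixed derivatives. We first specify the costs and then construct that function.

### 2.1. Assumptions on the Cost

A *cost* is a function $c:\mathbb R^d\to[0,\infty]$ such that

- $c(-\mathbf z)=c(\mathbf z)$ for all $\mathbf z$;
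- for every $t>0$, the set $B_t:=\{c\le t\}$ is a compact convex neighbourhood of the origin.

In particular, $c$ is lower semicontinuous. No homogeneity or doubling property is required. Define

$$a_j(t):=\max\{a: c(a\mathbf e_j)\le t\},\qquad w_j(a):=a\,(a\wedge1)^{\beta_j},\qquad w(\mathbf a):=\prod_{j=1}^dw_j(a_j).$$

The criterion is

$$\gamma:=\inf_{t>0}\frac{w(\mathbf a(t))}{t}>0.\tag{5}$$

By convexity, $B_t$ contains the box $\{|\mathbf z|\le\mathbf a(t)/d\}$. For $n\in\mathbb Z$, let $g_j^n$ be the largest integer power of $2$ not exceeding $a_j(2^n)/(4d(\beta_j+1))$. The vectors $\mathbf g^n$ are non-decreasing in $n$. Since $w_j(\theta a)\ge\theta^{1+\beta_j}w_j(a)$ for $\theta\le1$, we have

$$c(\mathbf z)\le2^n\ \text{ if }|z_j|\le4(\beta_j+1)g_j^n\text{ for all }j,\qquad\text{and}\qquad w(\mathbf g^n)\gtrsim\gamma2^n.\tag{6}$$

### 2.2. The Test Function

A *chain* is an infinite sequence $\mathbf h^0,\mathbf h^1,\dots$ in $(0,\infty)^N$ in which step $k$, from $\mathbf h^{k-1}$ to $\mathbf h^k$, doubles one coordinate and leaves the others unchanged. We write $V_k:=\prod_ih_i^k=2^kV_0$.

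The next lemma is in the spirit of Ilmanen's insertion lemma, see [3]. The idea of averaging a dyadic construction over translated grids is familiar from Garnett and Jones [6].

**Lemma 1.** *Fix a chain, an integer $b\ge1$ and $A>0$, and put $\lambda:=2^b/(2^b-1)$. Let $f_-,f_+$ be bounded functions on $\mathbb R^N$ such that, for all $k$,*

$$f_-(\mathbf x)\le f_+(\mathbf y)\ \text{ if }|\mathbf x-\mathbf y|\le\lambda\mathbf h^0,\qquad f_-(\mathbf x)-f_+(\mathbf y)\le AV_k\ \text{ if }|\mathbf x-\mathbf y|\le\lambda\mathbf h^k.$$

*Then there is a Borel function $f$ with $f_-\le f\le f_+$ whose distributional derivatives satisfy*

$$\|\partial_Sf\|_\infty\le(b+3)\,|S|\,2^{|S|-1}A\tag{7}$$

*for every non-empty $S$ such that $h_i^k\le1$ for all $i\notin S$ and all $k$. Moreover, $f$ is invariant under every translation that preserves both $f_-$ and $f_+$.*

**Proof.**

*Construction of $f$*

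Independently for each coordinate $i$, define random grids $\Gamma_i^0\supset\Gamma_i^1\supset\cdots$ as follows. The grid $\Gamma_i^0$ is a uniformly distributed translate of $h_i^0\mathbb Z$. If step $k$ doubles coordinate $i$, then $\Gamma_i^k$ consists of every second point of $\Gamma_i^{k-1}$, a fair coin deciding between the two possibilities. Otherwise $\Gamma_i^k=\Gamma_i^{k-1}$. The grids define nested partitions of $\mathbb R^N$ into half-open cells with sides $\mathbf h^k$, and their joint law is translation invariant. Let $Q_k(\mathbf x)$ be the cell of level $k$ containing $\mathbf x$.

For a box $Q$, let $Q^*$ be the concentric open box whose sides are $\lambda$ times as long, so that $Q\subset Q'$ implies $Q^*\subset Q'^*$. Set

$$M(Q):=\sup_{Q^*}f_-,\qquad m(Q):=\inf_{Q^*}f_+.$$

Call $Q$ *good* if $M(Q)\le m(Q)$, and *bad* otherwise. By hypothesis, cells of level $0$ are good, and $M(Q)-m(Q)\le AV_k$ for every box with sides $\mathbf h^k$. Define

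$$\Phi(\mathbf x):=\sup_{k\ge0}\ \min\{M(Q_k(\mathbf x)),\,m(Q_k(\mathbf x))\},\qquad f(\mathbf x):=\mathrm E\,\Phi(\mathbf x).$$

Measurability holds because $M$ and $m$ are semicontinuous functions of the centre of the box. The term $k=0$ is at least $f_-(\mathbf x)$ and every term is at most $f_+(\mathbf x)$, so $f_-\le f\le f_+$. The invariance of $f$ follows from that of the grids. We shall use two properties of a cell $Q$.

- **(P1)** If $Q$ is good, then $\Phi$ is constant on $Q$. Indeed, the term belonging to $Q$ equals $M(Q)$ and dominates all terms of lower level.
- **(P2)** If $Q$ is bad, then $m(Q)\le\Phi\le M(Q)$ on $Q$. Indeed, the term belonging to $Q$ equals $m(Q)$, terms of lower level are at most $M(Q)$, and terms of higher level are at most $m(Q)$.

In both cases, $\Phi$ oscillates by at most $AV_k$ on a cell of level $k$.

*The derivative as an average of jumps*

Fix $S$. By Fubini's theorem, it is enough to prove (7) with the variables $x_i$ and the grids $(\Gamma_i^k)_k$ frozen for $i\notin S$. Write $\Gamma_S^k:=\prod_{i\in S}\Gamma_i^k$. As $\Phi$ is constant on cells of level $0$,

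$$\partial_S\Phi=\sum_{\mathbf p\in\Gamma_S^0}\Delta\Phi(\mathbf p)\,\delta_{\mathbf p},\qquad\Delta\Phi(\mathbf p):=\sum_{\boldsymbol\eta\in\{\pm1\}^S}\Big(\prod_{i\in S}\eta_i\Big)\Phi(\mathbf p^{\boldsymbol\eta}),$$

where $p_i^{\boldsymbol\eta}:=p_i+\eta_ih_i^0/2$. Averaging over the translate shows that $\partial_S\mathrm E\Phi$ has density

$$\mathbf p\mapsto\mathrm E_{\mathbf p}[\Delta\Phi(\mathbf p)]\Big/\prod_{i\in S}h_i^0.$$

Here $\mathrm E_{\mathbf p}$ denotes the expectation over the coins when $\Gamma_S^0$ passes through $\mathbf p$.

Fix $\mathbf p$, and let $\tau$ be the first $k$ with $\mathbf p\notin\Gamma_S^k$. Coordinates outside $S$ double only finitely often, so $\tau<\infty$ almost surely. Step $\tau$ doubles a coordinate in $S$, and for every such step $k$,

$$\frac{\mathrm P_{\mathbf p}(\tau=k)}{\prod_{i\in S}h_i^0}=\frac1{\prod_{i\in S}h_i^k}\le\frac1{V_k}.$$

When step $\tau$ doubles coordinate $i$, we split $\Delta\Phi(\mathbf p)$ into $2^{|S|-1}$ differences in direction $i$.

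Accordingly, fix $i\in S$ and the signs $\eta_{i'}$, $i'\in S\setminus\{i\}$. Let $\mathbf p^\pm$ be the two points obtained for $\eta_i=\pm1$, and let $k_1<k_2<\cdots$ be the steps that double coordinate $i$. Denote by $J_u$ the supremum of $|\Phi(\mathbf p^+)-\Phi(\mathbf p^-)|$ on the event $\{\tau=k_u\}$. There are $|S|2^{|S|-1}$ choices of $i$ and the signs, so (7) follows once we show that

$$\sum_uJ_u/V_{k_u}\le(b+3)A.\tag{8}$$

*Summing the jumps*

On $\{\tau=k_u\}$ and for $l\le k_u$, the sides of $Q_l(\mathbf p^\pm)$ in directions other than $i$ do not depend on the coins or on $u$. For $i'\in S\setminus\{i\}$, the side is the interval of length $h_{i'}^l$ starting at $p_{i'}$ in direction $\eta_{i'}$. For $i'\notin S$, it is frozen. Let $I_l$ be the product of these sides. It increases with $l$. Define the deterministic boxes

$$C_l:=[p_i-\tfrac12h_i^l,\,p_i+\tfrac12h_i^l)\times I_l,\qquad C_l^+:=[p_i,\,p_i+h_i^l)\times I_l,\qquad C_l^-:=[p_i-h_i^l,\,p_i)\times I_l.$$

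On $\{\tau=k_u\}$, we have $Q_l(\mathbf p^\pm)=C_l^\pm$ for $l<k_u$, while $Q_{k_u}(\mathbf p^\pm)=C_{k_u}$.

By (P1), $J_u=0$ whenever $C_{k_u}$ is good. We may therefore assume that there is a first index $v$ for which $C_{k_v}$ is bad. The oscillation bound gives $J_u\le AV_{k_u}$, so the indices $v\le u\le v+b$ contribute at most $(b+1)A$ to (8).

Now let $u>v+b$ and put $l:=k_{v+b}$. In direction $i$, the enlargements of $C_l^+$ and $C_l^-$ reach past $p_i$ by

$$\tfrac12(\lambda-1)h_i^l=\tfrac12(\lambda-1)2^bh_i^{k_v}=\tfrac12\lambda h_i^{k_v}.$$

Hence both contain $C_{k_v}^*$. It follows that $C_l^\pm$ are bad and that the two intervals $[m(C_l^\pm),M(C_l^\pm)]$ contain the non-empty interval $[m(C_{k_v}),M(C_{k_v})]$. Each has length at most $AV_l$, so (P2) gives $J_u\le2AV_l$. These indices contribute at most $2A\sum_{k>l}V_l/V_k=2A$, which proves (8). □

### 2.3. Transport Inequalities

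**Theorem 1.** *If the noise is of polynomial type and the cost satisfies* (5), *then, for all probability measures $\mu,\nu$ on $\mathbb R^d$,*

$$\mathcal T_c(\mu,\nu)\lesssim\gamma^{-1}D(\mu,\nu).$$

*Without noise, one has the explicit bound*

$$W_d^d(\mu,\nu)\le e\,d\,\big(\lceil\log_2(d+1)\rceil+3\big)\,2^{3(d-1)/2}\,\|F_\mu-F_\nu\|_1.\tag{9}$$

**Proof.** We may assume $D<\infty$. By Kantorovich duality for non-negative lower semicontinuous costs ([16], Theorem 1.3), the infimum defining $\mathcal T_c$ is attained. It equals the supremum of $\int f_-\,\mathrm d\mu-\int f_+\,\mathrm d\nu$ over bounded continuous functions with $f_-(\mathbf x)-f_+(\mathbf y)\le c(\mathbf x-\mathbf y)$. Fix such a pair.

*Lifting to a higher dimension*

To turn repeated derivatives into mixed ones, let $N:=d+\sum_j\beta_j$ and index the coordinates of $\mathbb R^N$ by $(j,l)$, with $1\le j\le d$ and $0\le l\le\beta_j$. Define $\Pi:\mathbb R^N\to\mathbb R^d$ by $(\Pi\boldsymbol\xi)_j:=\sum_l\xi_{j,l}$. Put

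$$\tilde g^n_{j,0}:=g_j^n,\qquad\tilde g_{j,l}^n:=g_j^n\wedge1\quad(l\ge1).$$

These numbers are powers of $2$, non-decreasing in $n$, and their product $w(\mathbf g^n)$ tends to infinity. Given $n_0\le0$, there is therefore a chain starting at $\tilde{\mathbf g}^{n_0}$ and passing through all $\tilde{\mathbf g}^n$, $n\ge n_0$.

Each $\mathbf h^k$ lies between $\tilde{\mathbf g}^{n-1}$ and $\tilde{\mathbf g}^n$ for some $n$. By (6), $|\boldsymbol\xi|\le2\mathbf h^k$ then implies $c(\Pi\boldsymbol\xi)\le2^n\lesssim V_k/\gamma$. Likewise, $|\boldsymbol\xi|\le2\mathbf h^0$ implies $c(\Pi\boldsymbol\xi)\le2^{n_0}$. So Lemma 1 applies to $f_-\circ\Pi$ and $f_+\circ\Pi+2^{n_0}$, with $b=1$ and $A\lesssim1/\gamma$.

Convolve the resulting function with $K_\delta^{\otimes N}$. The convolution is invariant under $\ker\Pi$, so it has the form $f\circ\Pi$ with $f$ smooth. For fixed $\delta$, the function $f$ and each of its derivatives are bounded uniformly in $n_0$. We use (7) with $S=\{(j,l):l<\alpha_j\}$ and let $n_0\to-\infty$ along a subsequence, by the Arzelà–Ascoli theorem. This produces a smooth $f$ with bounded derivatives such that

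$$f_-*\rho_\delta\le f\le f_+*\rho_\delta,\qquad\|\partial^{\boldsymbol\alpha}f\|_\infty\lesssim1/\gamma\quad\text{if }1\le\alpha_j\le\beta_j+1\text{ for all }j.\tag{10}$$

Here $\rho_\delta$ is the image of $K_\delta^{\otimes N}$ under $\Pi$, and the implied constant does not depend on $\delta$.

*Integrating by parts*

Since $\partial_1\cdots\partial_dH=(\mu-\nu)*\mu_\varepsilon$, we have $\mu-\nu=\prod_j[\partial_j\,r_j(\mathrm i\partial_j)]H$ in the sense of distributions. Thus

$$\int f\,\mathrm d(\mu-\nu)=(-1)^d\int H\cdot\prod_{j=1}^d[\partial_j\,r_j(-\mathrm i\partial_j)]f.\tag{11}$$

This identity holds for compactly supported smooth functions, and it extends to $f$ by a smooth cut-off because $H\in L^1$. Only the derivatives listed in (10) occur on the right, so the integral is $\lesssim D/\gamma$. Letting $\delta\to0$ gives $\int f_-\,\mathrm d\mu-\int f_+\,\mathrm d\nu\lesssim D/\gamma$.

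*The explicit constant*

Take $N=d$, start from $\mathbf h^0=h\,(1,2^{-1/d},\dots,2^{-(d-1)/d})$ and always double the smallest coordinate. Then $\|\mathbf h^k\|_\infty^d=2^{(d-1)/2}V_k$. For $b=\lceil\log_2(d+1)\rceil$, we have $\lambda^d\le e$. Apply Lemma 1 to $f_-$ and $f_++(\lambda h)^d$ with $A=e\,2^{(d-1)/2}$, and repeat the argument above with $h\to0$. This gives (9). □

**Remark 1.** For $d\ge2$, the function $H$ converges, as $x_j\to+\infty$, to the difference of two marginal distribution functions. Hence $D(\mu,\nu)<\infty$ forces all $(d-1)$-dimensional marginals to agree. For the same reason, the loss over $\mathbb R^d$ used in [13] is infinite unless the estimator reproduces these marginals exactly; we do not use the risk bounds stated there. The following local form is informative whatever the marginals.

**Corollary 1.** *Let the noise be of polynomial type, and let $q_1,\dots,q_d>0$ satisfy $\sum_j(1+\beta_j)/q_j\le1$. Then, for all probability measures $\mu,\nu$ on $[0,1]^d$,*

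$$\inf\mathrm E\sum_{j=1}^d|X_j-X_j'|^{q_j}\lesssim\int_{[-1,2]^d}|H(\mathbf x)|\,\mathrm d\mathbf x.$$

**Proof.** Decreasing the $q_j$, we may assume that $\sum_j(1+\beta_j)/q_j=1$. The cost

$$c(\mathbf z):=\max_jw_j(|z_j|)^{q_j/(1+\beta_j)}\tag{12}$$

then satisfies (5) with $\gamma=1$. It equals $\max_j|z_j|^{q_j}$ on $[-1,1]^d$ and exceeds $1$ elsewhere.

Normalize a dual pair so that $f_+$ has minimum $0$ on $[0,1]^d$. Then $f_-\le1$ on that cube. Replace the pair by

$$\tilde f_+(\mathbf y):=0\vee\max_{\mathbf x\in[0,1]^d}[f_-(\mathbf x)-c(\mathbf x-\mathbf y)],\qquad\tilde f_-(\mathbf x):=\inf_{\mathbf y\in\mathbb R^d}[\tilde f_+(\mathbf y)+c(\mathbf x-\mathbf y)].$$

This is again a bounded continuous dual pair, with $\tilde f_-\ge f_-$ and $\tilde f_+\le f_+$ on the cube. Both functions vanish outside $[-1,2]^d$. The function $f$ in (10) is therefore supported within sup-norm distance $N\delta$ of $[-1,2]^d$, and (11) holds even if $H\notin L^1$. It remains to let $\delta\to0$. □

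**Remark 2.** Without noise, Corollary 1 bounds $W_d^d$, with no logarithmic factor, by the local $L^1$-distance and hence by the Kolmogorov distance. With noise, let $\mathbb F_n$ be the empirical distribution function of $n$ independent copies of $\boldsymbol Y$. Let $\hat\mu_n$ minimize $\int_{[-1,2]^d}|F_{\nu*\mu_\varepsilon}-\mathbb F_n|$, to within $n^{-1/2}$, over laws $\nu$ on $[0,1]^d$. This estimator needs no bandwidth. By the triangle inequality, its risk is $O(n^{-1/2})$ for all the costs in Corollary 1 at once.

For general ordinary smooth errors, condition (5) yields the weak inequality.

**Theorem 2.** *Under* (3) *and* (5), *inequality* (2) *holds with $C\lesssim1/\gamma$.*

**Proof.** Assume $D<\infty$, and write $K_{\mathbf h}:=\bigotimes_jK_{h_j}$. The Fourier transform of $(\mu-\nu)*K_{\mathbf h}$ is $\hat H(\mathbf s)\prod_j[-\mathrm is_jr_j(s_j)\hat K(h_js_j)]$. By (3),

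$$|r_j(s/h)|+|(s/h)\,r_j'(s/h)|\lesssim(h\wedge1)^{-\beta_j}(1+|s|)^{\beta_j}.$$

After a dilation, (4) shows that the $j$th factor has $\mathcal A$-norm $\lesssim1/w_j(h_j)$. Therefore

$$\|(\mu-\nu)*K_{\mathbf h}\|_1\lesssim D/w(\mathbf h).\tag{13}$$

Let $U_{j,m}$, $m\in\mathbb Z$, be independent with density $K$ and independent of the signals. Put $Z_j^n:=\sum_{m:\,2^m\le g_j^n}2^mU_{j,m}$. Then $|\boldsymbol Z^n|\le2\mathbf g^n$, and $K_{\mathbf g^n}$ is a convolution factor of the law of $\boldsymbol Z^n$. For fixed $n_0$, the sequence $\boldsymbol X,\ \boldsymbol X+\boldsymbol Z^{n_0},\ \boldsymbol X+\boldsymbol Z^{n_0+1},\dots$ is a Markov chain.

By the maximal coupling theorem [7], two Markov chains with the same transition kernels can be coupled so that, at every time, they differ with probability equal to the total variation distance between their laws at that time. Apply this to the chains started from $\mu$ and $\nu$. If they agree at index $n$, then $|\boldsymbol X-\boldsymbol X'|\le4\mathbf g^n$. So (6) and (13) give

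$$\mathrm P\big(c(\boldsymbol X-\boldsymbol X')>2^n\big)\lesssim2^{-n}D/\gamma,\qquad n\ge n_0.$$

The couplings of $\mu$ and $\nu$ form a weakly compact set, and $\{c>2^n\}$ is open. A limit point as $n_0\to-\infty$ thus satisfies the same bound for all $n\in\mathbb Z$, which gives (2). □

## 3. Lower Bound

We begin by showing that (5) is necessary.

**Theorem 3.** *Assume* (3). *For every cost $c$ and every $t>0$, there are laws $\mu,\nu$ with smooth densities, supported in a box with sides $O(a_j(t))$, such that*

$$c(\boldsymbol X-\boldsymbol X')>t\ \text{ a.s. under every coupling},\qquad D(\mu,\nu)\lesssim w(\mathbf a(t)).$$

*Consequently,* (2) *is equivalent to* (5). *For noise of polynomial type,* (1), (2) *and* (5) *are all equivalent.*

**Proof.** Write $a_j=a_j(t)$ and let $L:=\lceil\max_j\beta_j\rceil+2$. Since $B_t$ is convex and symmetric, every chord of $2B_t$ parallel to $\mathbf e_j$ has length at most $4a_j$. We can therefore choose $b_1,\dots,b_d$ successively, with $a_j\le b_j\le5(2L+1)^da_j$, so that

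$$(n_1b_1,\dots,n_db_d)\notin2B_t\qquad\text{for all }\mathbf n\in\{-L,\dots,L\}^d\setminus\{\mathbf 0\}.\tag{14}$$

Indeed, each $\mathbf n$ whose last non-zero entry is $n_j$ excludes a set of values of $b_j$ of measure at most $4a_j$. Define

$$\sigma:=2^{1-Ld}\bigotimes_{j=1}^d\Big[(\delta_0-\delta_{b_j})^{*L}*K_{a_j/(2d)}\Big].$$

This is a signed combination of bumps supported in the sets $(n_jb_j)_j+\frac12B_t$, $0\le n_j\le L$. By (14), the difference of two points in distinct bumps lies outside $B_t$. In particular, the bumps are disjoint. Hence $\mu:=\sigma^+$ and $\nu:=\sigma^-$ are probability measures with the first property claimed.

The function $H$ factorizes as $2^{1-Ld}\prod_jH_j(x_j)$, where

$$\hat H_j(s/a_j)=a_j\,G_j(s)\,\varphi_j(s/a_j),\qquad G_j(s):=\frac{(1-e^{\mathrm isb_j/a_j})^L}{-\mathrm is}\,\hat K\Big(\frac s{2d}\Big).$$

The functions $G_j$ range over a bounded set of Schwartz functions and vanish to order $L-1\ge\beta_j+1$ at $0$. From (3) and $\varphi_j'=-r_j'\varphi_j^2$, we get

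$$|\varphi_j(s/a_j)|+\Big|s\,\frac{\mathrm d}{\mathrm ds}\varphi_j(s/a_j)\Big|\lesssim(1+|s|/a_j)^{-\beta_j}\le(a_j\wedge1)^{\beta_j}(1+|s|^{-\beta_j}).$$

Now (4) gives $\|H_j\|_1\lesssim w_j(a_j)$, which is the second property.

Applied to this pair, (2) yields $t\lesssim Cw(\mathbf a(t))$ for every $t$, that is, (5). Since (1) implies (2) by Markov's inequality, the equivalences follow from Theorems 1 and 2. □

**Remark 3.** Taking $c(\mathbf z)=\max_j|z_j|^{q_j}$ and $t\to0$ shows that the condition on the exponents in Corollary 1 is necessary, even if $|H|$ is integrated over all of $\mathbb R^d$.

The next result shows that the decay conditions (3) do not suffice in Theorem 1.

**Theorem 4.** *Assume* (3), *let $q_*:=d+\sum_j\beta_j$, and consider the assertion that, for some $C$,*

$$W_q^q(\mu,\nu)\le C\,D(\mu,\nu)\qquad\text{for all }\mu,\nu\text{ on }[0,1]^d.\tag{15}$$

*It is true for $q>q_*$ and false for $q<q_*$. If the error coordinates are gamma distributed with shapes $\beta_j$ and unit scale, then it is true for $q=q_*$ if and only if all the $\beta_j$ are integers.*

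**Proof.** Theorem 2, applied to (12) with all $q_j=q_*$, gives a coupling with $\mathrm P(\|\boldsymbol X-\boldsymbol X'\|_\infty>u)\lesssim u^{-q_*}D$ for $u\le1$. Integration proves (15) for $q>q_*$. The case $q<q_*$ is Remark 3, and the case of integer shapes is Corollary 1. It remains to disprove (15) for gamma errors when $q=q_*$ and, say, $\beta_1\notin\mathbb Z$.

*A periodic profile*

Let $\boldsymbol\eta:=(1,-1,\dots,-1)$ and let $\delta>0$ be small. With principal values of the powers, define the real trigonometric polynomials

$$k(y):=\sum_{0<|n|\le n_1}e^{-\delta|n|+\mathrm iny},\qquad P(y):=\sum_{0<|n|\le n_1}e^{-\delta|n|+\mathrm iny}\prod_{j=1}^d(\mathrm in\eta_j)^{1+\beta_j}.$$

Choose $n_1$ so large that both differ from the corresponding infinite series by at most $1$. The first series is the Poisson kernel minus $1$, so $|k|$ has mean at most $3$.

For $n>0$, the product in $P$ equals $n^qe^{\mathrm i\pi(1+\beta_1-q/2)}$. Poisson summation gives

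$$\sum_{n\ge1}n^qe^{-nz}=\Gamma(q+1)\sum_{m\in\mathbb Z}(z+2\pi\mathrm im)^{-q-1},\qquad\operatorname{Re}z>0.$$

Taking $z=\delta-\mathrm iy$, we find, for $\delta\le y\le1$,

$$P(y)=2\Gamma(q+1)\,y^{-q-1}\big(\sin\pi\beta_1+O(\delta/y)\big)+O(1).$$

As $\sin\pi\beta_1\ne0$, there are constants $\ell,y_0>0$, independent of $\delta$, such that on $[\ell\delta,y_0]$ the function $P$ has constant sign and $|P(y)|\gtrsim y^{-q-1}$.

*The two measures*

Let $0\le\chi\le1$ be smooth, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. For large $M$, put

$$G(\mathbf x):=M^{-d}\chi^{\otimes d}(\mathbf x)\sum_{0<|n|\le n_1}e^{-\delta|n|+\mathrm inM\langle\boldsymbol\eta,\mathbf x\rangle}\prod_{j=1}^d(\mathrm in\eta_j)^{\beta_j},\qquad\sigma:=\partial_1\cdots\partial_dG.$$

The measures $\sigma^\pm$ are supported in the cube and have equal mass. Both sides of (15) are homogeneous of degree one in this mass, so we need not normalize it.

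On $[1/4,3/4]^d$, we have $\sigma(\mathbf x)=P(M\langle\boldsymbol\eta,\mathbf x\rangle)$. Suppose that $\mathbf x\in[1/3,2/3]^d$ and that $M\langle\boldsymbol\eta,\mathbf x\rangle$ is congruent modulo $2\pi$ to some $y\in[2\ell\delta,y_0/2]$. Then $\sigma$ has constant sign within distance $y/(2dM)$ of $\mathbf x$, so the mass at $\mathbf x$ must travel at least that far. Averaging over periods, we obtain

$$\liminf_{M\to\infty}M^q\,W_q^q(\sigma^+,\sigma^-)\gtrsim\int_{2\ell\delta}^{y_0/2}y^q|P(y)|\,\mathrm dy\gtrsim\log\frac{y_0}{4\ell\delta}.\tag{16}$$

*Bounding $D$*

Here $H=G*\mu_\varepsilon$. Let $\mu_{\varepsilon,j}$ be the law of the $j$th error. The function

$$x\mapsto(1+\mathrm i\omega)^{\beta_j}e^{-\mathrm i\omega x}\,\big[(\chi e^{\mathrm i\omega\,\cdot})*\mu_{\varepsilon,j}\big](x)\tag{17}$$

has Fourier transform $\hat\chi(s)\varphi_j(s-\omega)/\varphi_j(-\omega)$. As $|\omega|\to\infty$, the quotient tends pointwise to $1$ and its derivative to $0$, both being $O((1+|s|)^{\beta_j})$. By (4) and dominated convergence, the function (17) tends to $\chi$ in $L^1$.

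Applying this to each of the finitely many terms of $G$ gives

$$\big\|M^qH-\chi^{\otimes d}\,k(M\langle\boldsymbol\eta,\cdot\rangle)\big\|_1\to0,\qquad\text{hence}\qquad\limsup_{M\to\infty}M^qD\le3.$$

Together with (16), this contradicts (15) once $\delta$ is small enough. □

Finally, we turn to the constant in the noiseless case. A norm is *unconditional* if it is invariant under changes of sign of the coordinates.

**Theorem 5.** *Let $W_q$ be computed with an unconditional norm on $\mathbb R^d$ whose unit ball $B$ has volume $|B|$. Let $C_q$ be the least constant such that*

$$W_q(\mu,\nu)\le C_q\,\|F_\mu-F_\nu\|_1^{1/d}\qquad\text{for all }\mu,\nu.$$

*There are absolute constants $0<\kappa_1<\kappa_2<\infty$ such that*

$$\kappa_1|B|^{-1/d}\le C_q\le\kappa_2|B|^{-1/d},\qquad1\le q\le d,$$

*whereas $C_q=\infty$ for $q>d$. In particular, for $q\le d$, the constant has order $1$ for the sup-norm and order $\sqrt d$ for the Euclidean norm.*

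**Proof.**

*Normalization and upper bound*

We use Lozanovskii's normalization [8]. Let $\mathbf a$ maximize $\prod_ja_j$ over $B\cap[0,\infty)^d$. Unconditionality and the first-order condition give

$$\{|\mathbf z|\le\mathbf a\}\subset B\subset\Big\{\sum_j|z_j|/a_j\le d\Big\}.$$

Rescaling the coordinates leaves $C_q|B|^{1/d}$ unchanged, so we may take $\mathbf a=(1,\dots,1)$. Then $\|\mathbf z\|_1/d\le\|\mathbf z\|\le\|\mathbf z\|_\infty$ and $2^d\le|B|\le(2d)^d/d!\le(2e)^d$. The upper bound follows from (9).

For the lower bound, it suffices to bound $C_1$ below by an absolute constant. The case $d=1$ is the classical identity, so let $d\ge2$.

*Choice of a lattice*

Fix a Schwartz probability density $\theta$ on $\mathbb R$ with $\hat\theta$ supported in $[-2\pi,2\pi]$, and write $\theta_T(x):=T\theta(Tx)$. Choose the absolute constant $T$ so that $\int|x|\theta_T(x)\,\mathrm dx=1/(16e)$.

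Siegel's theorem [15] states that, for a non-negative Borel function $g$, the mean of $\sum_{\mathbf y\ne\mathbf 0}g(\mathbf y)$ over all lattices of covolume $1$ equals $\int g$. Take $g(\mathbf y)=\prod_j|y_j|^{-1/2}$ on $[-T,T]^d$ and $g=0$ elsewhere, so that $\int g=(4\sqrt T)^d$. Since $\sum g^2\le(\sum g)^2$, there is a lattice $\Lambda^*$ of covolume $1$ for which the finite set $E:=\Lambda^*\cap[-T,T]^d\setminus\{\mathbf 0\}$ satisfies

$$\sum_{\mathbf y\in E}\prod_{j=1}^d|y_j|^{-1}\le(16T)^d.\tag{18}$$

Let $\Lambda$ be the dual lattice. By Poisson summation,

$$p(\mathbf x):=\sum_{\mathbf z\in\Lambda}\theta_T^{\otimes d}(\mathbf x-\mathbf z)=1+\sum_{\mathbf y\in E}p_{\mathbf y}e^{2\pi\mathrm i\langle\mathbf y,\mathbf x\rangle},\qquad|p_{\mathbf y}|\le1.$$

Choose $0<\delta<T$ with $\delta\le|y_j|/2$ for all $\mathbf y\in E$ and all $j$. Then the $\Lambda$-periodization of $\theta_\delta^{\otimes d}$ is identically $1$. Hence $p\,\theta_\delta^{\otimes d}$ and $\theta_\delta^{\otimes d}$ are probability densities. Let $\mu$ and $\nu$ be the respective laws.

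*Bounding the two distances*

Let $u$ be the distance to $\Lambda$ in the norm $\|\cdot\|_1/d$. It is periodic and $1$-Lipschitz for $\|\cdot\|$. Periodization gives $\int u\,\mathrm d\mu=\int u\,\theta_T^{\otimes d}\le1/(16e)$, while $\int u\,\mathrm d\nu$ is the mean of $u$ on $\mathbb R^d/\Lambda$. On this torus, the set $\{u\le1/(4e)\}$ has volume at most $2^{-d}$, so the mean is at least $1/(8e)$. Thus $W_1(\mu,\nu)\ge1/(16e)$.

Bernstein's inequality gives $\|\theta_\delta^{(m)}\|_1\le(2\pi\delta)^m$. For $|y|\ge2\delta$, repeated integration by parts therefore yields

$$\int_{-\infty}^xe^{2\pi\mathrm iyv}\theta_\delta(v)\,\mathrm dv=e^{2\pi\mathrm iyx}\sum_{m\ge0}\frac{(-1)^m\theta_\delta^{(m)}(x)}{(2\pi\mathrm iy)^{m+1}},$$

a function of $x$ with $L^1$-norm at most $1/(\pi|y|)$. By (18), $\|F_\mu-F_\nu\|_1\le(16T/\pi)^d$. It follows that $C_1\ge\pi/(256\,eT)$.

*Orders $q>d$*

Let $\mu_0$ and $\nu_0$ be uniform on the vertices of $\{0,1\}^d$ with even and odd coordinate sum, respectively. Then $\|F_{\mu_0}-F_{\nu_0}\|_1=2^{1-d}$. For the pair $(1-\zeta)\delta_0+\zeta\mu_0$ and $(1-\zeta)\delta_0+\zeta\nu_0$, the $L^1$-distance is $\zeta2^{1-d}$, while $W_q\ge\zeta^{1/q}/d$. Letting $\zeta\to0$ gives $C_q=\infty$. □

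## 4. Conclusion

Condition (5) describes the transport costs between signal laws that the $L^1$-distance between the observed distribution functions controls. The control is in the mean for noise of polynomial type and in the weak sense for all errors satisfying (3). Gamma errors of non-integer shape separate the two notions, already for a Wasserstein cost on a cube.

Three questions are not settled here:

1. What is the exact constant in (9)? The pair $\mu_0,\nu_0$ shows that it is at least $2^{d-1}$, so its $d$th root lies asymptotically between $2$ and $2\sqrt2$.
2. Which costs satisfy (1) when the noise is not of polynomial type?
3. What replaces (5) for costs whose sublevel sets are not convex?
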